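\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\al}{\alpha}\newcommand{\be}{\beta}\newcommand{\gam}{\gamma}
\newcommand{\del}{\delta}\newcommand{\sig}{\sigma}\newcommand{\lam}{\lambda}
\newcommand{\vs}{\varsigma}\newcommand{\ve}{\varepsilon}\newcommand{\D}{\Delta}
\newcommand{\mbbr}{\mathbb{R}}\newcommand{\mbbz}{\mathbb{Z}}
\newcommand{\mbbh}{\mathbb{H}}\newcommand{\mbbg}{\mathbb{G}}\newcommand{\mbbt}{\mathbb{T}}
\newcommand{\mcc}{\mathcal{C}}\newcommand{\mci}{\mathcal{I}}\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mcg}{\mathcal{G}}\newcommand{\mck}{\mathcal{K}}\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mcq}{\mathcal{Q}}\newcommand{\bl}{\overline{l}}
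\newcommand{\sgn}{\operatorname{sgn}}\newcommand{\one}{\mathbf{1}}

\title[Sharp thresholds for stable OU networks]
{Sharp thresholds for finding the edges of a skewed stable Ornstein--Uhlenbeck network over a fixed period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d$-dimensional Ornstein--Uhlenbeck process is driven by independent $\al$-stable L\'evy processes, $0<\al<2$, which may be skewed but not totally so. It is observed at $n$ equidistant times in a fixed period. Assuming bounded parameters and bounded in-degree, we determine which edges pointing to a given node can be found. The critical dimension is $\log d\asymp n^{\gam}$ with $\gam=(2-\al)/(2+\al)$. Every edge of fixed non-zero strength has an exact threshold for $n^{-\gam}\log d$, expressed through the information rate of a stable process in Gaussian white noise. Below the threshold, a penalized Euler-type quasi-likelihood finds the edge and attaches no false edge to the node, with probability tending to one. Above it, in the worst case over the rest of the network, no procedure can even place the source of the edge in a list of $\exp(o(n^\gam))$ nodes. Ergodicity is not assumed.
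\end{abstract}

\maketitle

\section{Introduction}

Let $Y=(Y^1,\dots,Y^d)$ solve
\begin{equation}\label{sde}
dY_t=(\mu-\Lambda Y_t)dt+\Sigma\,dJ_t,\qquad \Sigma=\operatorname{diag}(\sig_1,\dots,\sig_d),
\end{equation}
where $J^1,\dots,J^d$ are independent stable L\'evy processes with index $\al\in(0,2)$ and skewness parameters $\be_l\in(-1,1)$. The data are $(Y_{t_j})_{j=0}^n$ with $t_j=jh$ and $h=T/n$. The period $T>0$ stays fixed while $n$ and $d=d_n$ grow. Call $l\ne i$ a \emph{parent} of node $i$ if $\Lambda_{il}\neq0$, and put
\[
\gam:=\frac{2-\al}{2+\al}.
\]
For bounded parameters and a bounded number of parents per node, we prove two matching results.
\begin{itemize}
\item Each parent $l$ of a given node, acting with a fixed strength, has a threshold $R_l\in(0,\infty)$ given by \eqref{Rl}. If $\liminf n^{-\gam}\log d>R_l$, then no procedure can find this parent, in the worst case over the rest of the network.
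\item If $\limsup n^{-\gam}\log d<R_l$, then a suitably penalized quasi-likelihood finds it and selects no false parent, with probability tending to one. In the critical regime the penalty is slightly more than $\log d$ per parent, and the noise parameters need not be known.
\end{itemize}

Our starting point is the work of Kawamo and Masuda \cite{KM}. For $d=1$ and $\al>1$, they proved local asymptotic mixed normality and showed that an Euler-type quasi-likelihood estimates the drift efficiently, at rate $r_n=\sqrt n\,h^{1-1/\al}$, although $T$ is fixed. Related fixed-period results are \cite{BM,CG,KuM,Mas}. In all of them the number of parameters is fixed. The usual principle of sparse regression would suggest that one can search among $d$ candidates whenever $\log d\ll r_n^2\asymp n^{(2-\al)/\al}$. This is false here, because among many independent paths some are almost indistinguishable. In a window of length $\del$, the drift of a node is measured with error of order $\del^{-1/2}h^{1/\al-1/2}$, while a parent moves by about $\del^{1/\al}$. The two balance at $\del=h^\gam$, so the record contains only about $n^\gam$ useful measurements.

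The model of \cite{KM} was motivated by neuroimaging \cite{Cos}, where a short record of very many signals is used to learn which signal drives which. For Brownian noise, Bento, Ibrahimi and Montanari \cite{BIM10,BIM11} showed that learning a sparse stationary network takes a time of order $\log d$, even from a continuous record. For L\'evy noise, Dexheimer and Strauch \cite{DS} and Dexheimer and Jeszka \cite{DJ} analyzed Lasso and Slope estimators. They assume ergodicity and finite variance, and their horizon grows with $d$. The graph learned in \cite{BEV} describes the dependence within a stable L\'evy process, rather than a drift. We know of no earlier determination of the exponent $\gam$, or of a threshold constant, for \eqref{sde} with fixed $T$.

Several ideas are borrowed. Support recovery was treated as a multiple-access channel in \cite{JKR}, and by information densities in \cite{SC}. Decoding some users while treating the others as noise appears in \cite{MK}, and the numbers $R_l$ form a lexicographically optimal base in the sense of \cite{Fuj}. The penalty is a description length, as in \cite{BC}. That a weak signal feels the noise only through its Fisher information is known as channel universality \cite{KXZ}. L\'evy paths were coded by exit times in \cite{AD}. The main additional difficulty here is that false candidates are not independent codewords: they may be driven by the true parents and by the node itself, and may be exponentially large.

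Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} defines the estimator and states the results. The proofs are in Appendix \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

\subsection{Skewed stable distribution}

We use the continuous parametrization of \cite{Nol}. A random variable is \emph{standard with skewness $\be$} if its characteristic function is
\[
\exp\Big\{-|u|^\al\Big(1+\mathrm{i}\be\sgn(u)\tan\frac{\pi\al}{2}\,(|u|^{1-\al}-1)\Big)\Big\}.
\]
Here and below, the case $\al=1$ is read as a limit. A L\'evy process is standard if its value at time $1$ is. Let $\phi_{\al,\be}$ be the density, and let $\mci(\be):=\int(\phi_{\al,\be}')^2/\phi_{\al,\be}$.

Since $1-\gam=2\al/(2+\al)<\al\wedge1$, we may fix
\[
p\in(1-\gam,\al\wedge1),\qquad |c|_p:=\Big(\sum_l|c_l|^p\Big)^{1/p}.
\]
The letter $C$ denotes constants that do not depend on $n$ or $d$. We need four facts.

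\begin{enumerate}[label=(F\arabic*)]
\item If $Z$ is standard and $\del>0$, then so is $\del^{-1/\al}Z_{\del t}-t\be(1-\del^{1-1/\al})\tan(\pi\al/2)$; see \cite[Lemma 2.1]{KM}. If $|c|_p\le C$ and the $Z^l$ are independent and standard, then $\sum_lc_lZ^l_t=\tau Z_t+c't$. Here $\tau^\al=\sum_l|c_l|^\al$, $|c'|\le C$, and $Z$ is standard with skewness $\tau^{-\al}\sum_l\be_l\sgn(c_l)|c_l|^\al$. The analogous statement holds for $\sum_l\int_0^1c_l(u)dZ^l_u$ if $|(\sup|c_l|)_l|_p\le C$. These claims are read off from characteristic functions.

\item Combining two totally skewed processes as in (F1) couples the standard processes so that their paths depend continuously on $\be$, locally uniformly in time. In particular, uniformly in $\be$ and $L\ge1$,
\[
E\sup_{t\le L}|Z_t|^p\le CL,\qquad E\nu^4\le CL^4 .
\]
Here $\nu$ counts the successive times in $[0,L]$ at which $Z$ has moved by more than a fixed positive amount. The second bound holds because the waiting times are i.i.d.\ and exceed a fixed positive number with probability at least $1/2$.

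\item Locally uniformly in $(\al,\be)\in(0,2)\times(-1,1)$, the first three derivatives of $\log\phi_{\al,\be}$ are bounded, and
\begin{equation}\label{loglip}
|\log\phi_{\al,\be}(x+y)-\log\phi_{\al,\be}(x)|\le C\log(1+|y|).
\end{equation}
For $\be=0$ this follows from the classical bounds $\phi\asymp(1+|x|)^{-1-\al}$ and $|\phi^{(m)}|\le C\phi$; see \cite{Kol} and \cite[Section 2.1]{KM}. In general, the law has a symmetric convolution factor of scale $(1-|\be|)^{1/\al}$, and both $|\phi^{(m)}|\le C\phi$ and $\phi(x+y)\le(1+|y|)^C\phi(x)$ survive convolution. It also follows that $\mci$ is positive and continuous.

\item The density of a stable law is locally H\"older continuous in $L^1$ as a function of index, skewness, scale and location. Indeed, Fourier inversion gives Lipschitz continuity in the supremum norm, and the tail probabilities are locally uniformly bounded by a negative power.
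\end{enumerate}

\subsection{Skewed stable Ornstein--Uhlenbeck networks}

Fix $\al\in(0,2)$, $T>0$, $K>1$ and an integer $s\ge1$. Let $S_i$ be the set of parents of node $i$. The class $\mcn_d$ consists of the models \eqref{sde} with standard $J^l$ and non-random $Y_0$ such that, for all $i$ and $l$,
\begin{equation}\label{class}
|S_i|\le s,\quad |\Lambda_{il}|\vee|\mu_l|\vee|Y_0^l|\le K,\quad K^{-1}\le\sig_l\le K,\quad|\be_l|\le1-K^{-1}.
\end{equation}
Cycles and arbitrarily large out-degrees are allowed, and there is no stability condition on $\Lambda$.

A \emph{profile} is a list $\big(\be_0,\sig_0,(\lam_l,\be_l,\sig_l)_{l\in S}\big)$ which obeys these bounds and has all $\lam_l\ne0$. Node $i$ has this profile if $(\be_i,\sig_i)=(\be_0,\sig_0)$ and its parents can be indexed by $S$ so that parent $l$ has noise parameters $(\be_l,\sig_l)$ and weight $\Lambda_{il}=\lam_l$. The profile does not say which of the $d$ nodes the parents are.

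\subsection{Information rate}

Let $Z$ be standard with skewness $\be$, and let $W$ be an independent Wiener process. Denote by $I_\be(L)$ the mutual information, in natural units, between $(Z_t)_{t\le L}$ and $(\int_0^tZ_udu+W_t)_{t\le L}$. Lemma \ref{lem:rate} shows that
\[
\kappa(\al,\be):=\lim_{L\to\infty}\frac{I_\be(L)}{L}
\]
exists in $(0,\infty)$. It is even in $\be$.

\section{Threshold asymptotics}\label{sec:main}

\subsection{Construction of penalized quasi-likelihood}

Fix a node $i$. For a row vector $b$, regarded as a candidate for the $i$th row of $-\Lambda$, the Euler residuals are
\[
D(b):=\big(\D_jY^i-h\,bY_{t_{j-1}}\big)_{j=1}^n,\qquad \D_jY^i:=Y^i_{t_j}-Y^i_{t_{j-1}}.
\]
We model omitted parents as a latent stable input. For $\theta=(\al',\be',\sig',\be'',\tau)$, let $q_\theta$ be the density of
\[
\big(\sig'\D_jZ+h\tau Z'_{t_{j-1}}\big)_{j=1}^n,
\]
where $Z$ and $Z'$ are independent and standard, with index $\al'$ and skewness $\be'$ and $\be''$. For $\tau=0$ this gives the Euler-type quasi-likelihood of \cite{KM}.

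Let $x_n>0$ be a penalty, and put
\[
\bl:=\lceil\log n\rceil,\qquad \mbbg_n:=n^{-\bl}\mbbz\cap[-n^{\bl},n^{\bl}].
\]
Let $\Theta_n$ be the set of $\theta\in\mbbg_n^5$ with $\al'\in(0,2)$, $|\be'|\vee|\be''|<1$, $\sig'>0$ and $\tau\ge0$. The intercept will be piecewise polynomial. Precisely, $g\in\mbbr^n$ belongs to $\mbbt_n$ if $\{1,\dots,n\}$ splits into at most $\lceil x_n/\bl^4\rceil$ intervals, on each of which $g_j$ is a polynomial in $t_{j-1}$ of degree at most $\bl+1$ with coefficients in $\mbbg_n$. If $x_n\asymp n^\gam$, then
\begin{equation}\label{count}
\log|\mbbg_n|+\log|\Theta_n|+\log|\mbbt_n|=O(n^\gam/\bl).
\end{equation}
For $S'\subset\{1,\dots,d\}\setminus\{i\}$, define
\[
\mbbh_n(S'):=\max_{b}\ \max_{\theta\in\Theta_n,\,g\in\mbbt_n}\log q_\theta\big(D(b)-g\big),
\]
where $b\in(\mbbg_n\cap[-K,K])^d$ vanishes outside $S'\cup\{i\}$. The estimator is any
\[
\hat S_i\in\operatorname*{argmax}_{|S'|\le s}\big\{\mbbh_n(S')-x_n|S'|\big\}.
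\]

\subsection{Some notation}

Given a profile and a non-empty $U\subset S$, put
\[
\tau_U:=\Big(\sum_{l\in U}|\lam_l\sig_l|^\al\Big)^{1/\al},\qquad
\be_U:=\tau_U^{-\al}\sum_{l\in U}\be_l\sgn(\lam_l)|\lam_l\sig_l|^\al,
\]
and
\begin{equation}\label{CU}
\mcc(U):=\kappa(\al,\be_U)\bigg(\frac{T^2\,\mci(\be_0)\,\tau_U^2}{\sig_0^2}\bigg)^{\al/(2+\al)},\qquad\mcc(\emptyset):=0 .
\end{equation}
To leading order, $\mcc(U)n^\gam$ is the information which the node carries about the parents in $U$ when the others are known. The \emph{threshold} of $l\in S$ is
\begin{equation}\label{Rl}
R_l:=\max_{V\subset S\setminus\{l\}}\ \min_{V\cup\{l\}\subset U\subset S}\frac{\mcc(U)-\mcc(V)}{|U|-|V|}.
\end{equation}
The choice $V=\emptyset$ shows that $R_l>0$.

\subsection{Main result}

\begin{thm}\label{thm:main}
Fix $\al\in(0,2)$, $T$, $K$, $s$ and a profile with thresholds $(R_l)_{l\in S}$.
\begin{enumerate}
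\item Suppose that $n^{-\gam}x_n\to R\in(0,\infty)$ and $\limsup n^{-\gam}\log d<R$. Take any sequence of networks in $\mcn_d$ in which the profile of node $i$ converges to the given one. Then, with probability tending to $1$,
\[
\{l\in S:\,R_l>R\}\subset\hat S_i\subset\{l\in S:\,R_l\ge R\}.
\]
\item Suppose that $\liminf n^{-\gam}\log d>R_l$ and $\log N_n=o(n^\gam)$. Then
\[
\sup_{\tilde S}\ \inf\ P\big[\text{parent $l$ of node $i$ belongs to }\tilde S\big]\to0 .
\]
The supremum is over all sets $\tilde S$ of at most $N_n$ nodes computed from the data. The infimum is over all networks in $\mcn_d$, with indexed parents, in which node $i$ has the given profile.
\end{enumerate}
\end{thm}

For identically distributed noise, the theorem gives a zero-one law for the minimax proportion of wrongly estimated nodes.

\begin{cor}\label{cor:main}
Fix $\lam_*\in(0,K]$ and $(\be,\sig)$ as in \eqref{class}. Let $\mcn_d^*$ consist of the networks in $\mcn_d$ with all $(\be_l,\sig_l)=(\be,\sig)$ and with $|\Lambda_{il}|\ge\lam_*$ whenever $l\in S_i$. Put
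\[
R^*:=\min_{1\le k\le s}\ \min_{0\le j\le k}\ \kappa\Big(\al,\frac{2j-k}{k}\be\Big)\bigg(\frac{T^2\lam_*^2\,\mci(\be)}{k}\bigg)^{\al/(2+\al)}.
\]
Then, with the infimum taken over all estimators,
\[
\inf_{(\tilde S_i)}\ \sup_{\mcn_d^*}\ \frac1d\sum_{i=1}^dP[\tilde S_i\ne S_i]\to
\begin{cases}0&\text{if }\limsup n^{-\gam}\log d<R^*,\\ 1&\text{if }\liminf n^{-\gam}\log d>R^*.\end{cases}
\]
\end{cor}

Some comments are in order.

\begin{enumerate}[label=\arabic*.]
\item If $n^{-\gam}\log d\to R_0\in(0,\infty)$, one can take $x_n=(1+\eta)\log d$. The estimator then uses no knowledge of $\al$, $\mu$, or any $\be_l$ or $\sig_l$. For all sufficiently small $\eta>0$, it finds every parent with $R_l>R_0$.

\item Parents with identical parameters have the same threshold, so they are all found or all lost. For two parents with $\mcc(\{2\})\le\mcc(\{1\})$,
\[
R_1=\max\{\mcc(S)-\mcc(\{2\}),\,\mcc(S)/2\},\qquad R_2=\min\{\mcc(\{2\}),\,\mcc(S)/2\}.
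\]
Thus a strong parent can remain visible after a weak one has become noise.

\item The latent input is needed only for such partial recovery. If $R<\min_lR_l$, the proof of part (1) also works with $\tau=0$ imposed. So the Euler-type quasi-likelihood, with the flexible intercept, attains the threshold for finding all parents.

\item The information $\mcc(U)n^\gam$ is proportional to $Th^{-\gam}$. The gain $h^{-\gam}$ from frequent sampling disappears as $\al\uparrow2$, in agreement with the Brownian requirement $T\gtrsim\log d$ of \cite{BIM11}.

\item The results concern a given node, or all but $o(d)$ nodes. We do not claim that all $d$ parent sets are correct simultaneously. We have no closed form for $\kappa$. The estimator needs $d^se^{o(n^\gam)}$ likelihood evaluations per node and is meant as a theoretical benchmark.
\end{enumerate}

\appendix
\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{sec:proof}

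\subsection{Outline}

Until Section \ref{sec:end}, fix a sequence of networks in $\mcn_d$ in which the profile of node $i$ converges. No condition is placed on $d$. We identify $S_i$ with $S$ and compute $\mcc$ from the limiting profile.

Put $A:=-\Lambda$. Let $a$ and $\tilde a$ be the $i$th rows of $A$ and $(e^{hA}-I)/h$. Solving \eqref{sde} over one step gives
\begin{equation}\label{step}
\D_jY^i=h\tilde aY_{t_{j-1}}+\int_0^h(e^{uA}\mu)_i\,du+\sum_l\sig_l\int_{t_{j-1}}^{t_j}(e^{(t_j-u)A})_{il}\,dJ^l_u .
\end{equation}
By \eqref{class}, $|cA|_p\le C|c|_p$ for every row vector $c$. Hence $\tilde a-a$ and $(\sup_{u\le h}|(e^{uA}-I)_{il}|)_l$ are $O(h)$ in $|\cdot|_p$. By (F1), the summand $l=i$ equals $\vs\xi_j$ plus a constant, where
\[
\vs=\sig_ih^{1/\al}(1+O(h))
\]
and the $\xi_j$ are i.i.d.\ with density $\phi:=\phi_{\al,\be_i}$. The other summands add up to $\vs e_j$ plus a constant, where $e_j$ is an $O(h)$ multiple of a standard variable. Thus, with $|c_0|\le n^C$,
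\begin{equation}\label{resid}
D(b)_j=\vs(\xi_j+e_j)+c_0+h(\tilde a-b)Y_{t_{j-1}} .
\end{equation}
Since $\log(1+x)\le x^p/p$ and $p>1-\gam$,
\begin{equation}\label{crude}
E\sum_{j=1}^n\log(1+|e_j|)\le Cnh^p=o(n^\gam).
\end{equation}
The same bound holds for $e^U$, defined like $e$ from the summands $l\in U$ only.

Write $\Phi(y):=\prod_j\phi(y_j)$ for vectors of any length, and put $\ell_n:=\log\Phi(\xi)-n\log\vs$. Both parts of the theorem follow from the next two estimates, in which $U\subset S$ is the set of omitted parents.

\begin{prop}\label{prop:up}
Let $\mcq_n$ be a finite non-random set of pairs $(b,q)$. Suppose that each $q$ is a probability density on $\mbbr^n$, and that each $b\in[-K,K]^d$ vanishes on $U$ and has at most $s+1$ non-zero entries. Then
\[
\max_{(b,q)\in\mcq_n}\log q(D(b))\le\ell_n-\mcc(U)n^\gam+\log|\mcq_n|+o_P(n^\gam).
\]
\end{prop}

\begin{prop}\label{prop:low}
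Let $x_n\asymp n^\gam$. Obtain $b^U$ from $a$ by setting the entries in $U$ to zero and rounding the others towards zero to $\mbbg_n$. Then
\[
\max_{\theta\in\Theta_n,\,g\in\mbbt_n}\log q_\theta(D(b^U)-g)\ge\ell_n-\mcc(U)n^\gam-o_P(n^\gam).
\]
\end{prop}

We proceed as follows.
\begin{enumerate}[label=(\alph*)]
\item We prove a law of large numbers for the information density of a stable path observed in i.i.d.\ stable noise.
\item We develop tools that split the effect of the network into a part with few possible values and a small predictable shift.
\item We prove the two propositions.
\item We deduce the theorem from the submodularity of $\mcc$.
\end{enumerate}

\subsection{A stable path observed in stable noise}

Let $Z$ be standard with skewness $\be'$ and independent of $\xi$. Write $\mci=\mci(\be_i)$. For real $w\ge1$ and an integer $N$, put
\[
x_j:=(\mci w)^{-1/2}Z_{(j-1)/w}\quad(j\le N),\qquad f_N(y):=E\Phi(y-x).
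\]
The information density and the mutual information are
\[
\iota(w,N):=\log\frac{\Phi(\xi)}{f_N(x+\xi)},\qquad I(w,N):=E\iota(w,N)=I(Z;x+\xi).
\]
Since $Ee^{-\iota}=1$, we have $P[\iota<-t]\le e^{-t}$. In this subsection, $\be_i$ and $\be'$ may vary along convergent sequences, and $I_{\be'}$ and $\kappa=\kappa(\al,\be')$ refer to the limit.

\begin{lem}\label{lem:rate}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $E\iota(w,N)^2\le C(1+N/w)^3$.
\item If $w\to\infty$ and $N/w\to L\in(0,\infty)$, then $I(w,N)\to I_{\be'}(L)<\infty$.
\item The limit $\kappa$ exists in $(0,\infty)$. If $w\to\infty$ and $N/w\to\infty$, then $I(w,N)\sim\kappa N/w$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $L=1+N/w$, $\rho_0=0$ and $\rho_{m+1}=\inf\{t>\rho_m:|Z_t-Z_{\rho_m}|>1\}$. Let $\nu=\#\{m\ge0:\rho_m\le L\}$ and $H=1+\lceil\sup_{t\le L}|Z_t|\rceil$. Set $z_j=\lfloor Z_{\rho_m}\rfloor$ when $\rho_m\le(j-1)/w<\rho_{m+1}$. Then $|z_j-Z_{(j-1)/w}|\le2$ and $|z_j|\le H$.

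Cut the indices into consecutive groups of length $\lceil w/(\nu H^2)\rceil$, and let $z'$ equal, on each group, the first value of $z$ there. Then $z'_j\ne z_j$ for at most $w/H^2$ indices. Hence $u:=x-(\mci w)^{-1/2}z'$ satisfies $\sum_ju_j^2\le CL$.

Given $(\nu,H)$, the sequence $z'$ has at most $(CL\nu H^3)^\nu$ possible values. Spread the mass $(2\nu H)^{-2}$ evenly over them and sum over $(\nu,H)$. This gives a non-random sub-probability $\pi$ with $-\log\pi(z')\le C\nu\log(2L\nu H)$. Put $f^*(y)=\sum_z\pi(z)\Phi(y-(\mci w)^{-1/2}z)$. Then
\[
\iota\le-\log\pi(z')+\log\frac{\Phi(\xi)}{\Phi(\xi+u)}+\log\frac{f^*}{f_N}(x+\xi).
\]
The first term has second moment at most $CL^3$, by (F2). With $\psi=\phi'/\phi$, the second term is at most $-\sum_ju_j\psi(\xi_j)+CL$ by (F3). This bound has second moment at most $CL^2$, since $u$ is independent of $\xi$. The third term exceeds $t$ with probability at most $e^{-t}$. Together with the lower tail bound for $\iota$, this proves (i).

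(ii) For a c\`adl\`ag function $g$, put $u_j=(\mci w)^{-1/2}g((j-1)/w)$ and $G_w(g)=\Phi(\xi+u)/\Phi(\xi)$. By (F3),
\[
\log G_w(g)=\sum_ju_j\psi(\xi_j)+\frac12\sum_ju_j^2\psi'(\xi_j)+O\Big(\sum_j|u_j|^3\Big).
\]
Here $E\psi=0$ and $E\psi^2=-E\psi'=\mci$. Therefore, jointly for finitely many $g$,
\[
G_w(g)\Rightarrow G(g):=\exp\Big(-\int_0^Lg\,dW-\frac12\int_0^Lg^2dt\Big).
\]
This remains true along uniformly convergent sequences of functions, which covers varying $\be'$ by (F2).

Let $Z^1,Z^2,\dots$ be independent copies of $Z$. Then $e^{-\iota}=E[G_w(Z-Z^1)\mid Z,\xi]$. By the Cameron--Martin formula, the information density $\iota_\infty$ of the white noise model satisfies $e^{-\iota_\infty}=E[G(Z-Z^1)\mid Z,W]$. The variables $G_w(Z-Z^1)$ and their weak limit all have mean one, so they are uniformly integrable. For every $B>0$,
\[
E\Big|e^{-\iota}-\frac1m\sum_{r=1}^mG_w(Z-Z^r)\Big|\le\frac{B}{\sqrt m}+2E\big(G_w(Z-Z^1)-B\big)^+,
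\]
and likewise in the limit model. For fixed $m$ the averages converge in law. Hence $\iota\Rightarrow\iota_\infty$, and (i) gives convergence of the means.

(iii) Suppose that $L:=N/w\ge1$. We claim that, for all integers $m\ge1$,
\begin{equation}\label{additive}
mI(w,N)\le I(w,mN)\le m\big(I(w,N)+C\log(2+L)\big).
\end{equation}
Cut the observations $y=x+\xi$ into $m$ blocks of length $N$. Let $Z^{(r)}=(Z_{(r-1)L+t}-Z_{(r-1)L})_{t\le L}$. By the chain rule, $I(Z;y)=\sum_rI(Z^{(r)};y\mid Z^{(1)},\dots,Z^{(r-1)})$. Keeping only the $r$th block of $y$ in the $r$th term gives the first inequality.

For the second, write $Z_{(r-1)L}=k_r/L+u_r$ with $k_r\in\mbbz$ and $0\le u_r<1/L$. An integer variable $k$ has entropy at most $C+2E\log(1+|k|)$. Applied to the differences $k_r-k_{r-1}$, this shows that $(k_r)_{r\le m}$ has entropy at most $Cm\log(2+L)$. Let $y^{(r)}$ be the $r$th block of $y$ minus $(\mci w)^{-1/2}k_r/L$. These blocks are conditionally independent given $Z$, so
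\[
I(Z;y)\le Cm\log(2+L)+\sum_rI(u_r,Z^{(r)};y^{(r)}).
\]
As $u_r$ and $Z^{(r)}$ are independent, the $r$th summand is at most
\[
I(u_r;y^{(r)}\mid Z^{(r)})+I(Z^{(r)};y^{(r)}\mid u_r)\le\frac{CN}{wL^2}+I(w,N).
\]
We used that the Kullback--Leibler divergence of $\phi(\cdot-u)$ from $\phi$ is at most $Cu^2$. This proves \eqref{additive}.

Now fix $L\ge1$ and use blocks of length $\lceil Lw\rceil$. By (ii), \eqref{additive} and monotonicity in $N$, all limit points of $I(w,N)w/N$, as $w\to\infty$ and $N/w\to\infty$, lie in
\[
\Big[\frac{I_{\be'}(L)}L,\ \frac{I_{\be'}(L)+C\log(2+L)}L\Big].
\]
Letting $L\to\infty$ shows that both limits exist and agree. Taking $L=1$ shows that $0<\kappa<\infty$.
\end{proof}

\begin{lem}\label{lem:lln}
If $n/w\asymp n^\gam$, then $\iota(w,n)w/n\to\kappa$ in probability. Moreover, for each $\eta>0$ and large $n$,
\[
P[\iota(w,n)<(\kappa-\eta)n/w]\le\exp(-n^{\gam/2}).
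\]
\end{lem}

\begin{proof}
Use $B=\lfloor n/N\rfloor$ blocks of length $N=\lceil w\bl^2\rceil$, and possibly one shorter block. Integrating out the increments of $Z$, from the last block to the first, gives
\[
f_n(y)\le\prod_r\sup_{u\in\mbbr}f_{N_r}(y^{(r)}-u\one),
\]
where $y^{(r)}$ is the $r$th block of $y$ and $N_r$ is its length. Hence $\iota(w,n)\ge\sum_r(\iota_r-\D_r)$. The pairs $(\iota_r,\D_r)$ are independent, and for a full block they are distributed as
\[
\Big(\iota(w,N),\ \log\frac{\sup_uf_N(y-u\one)}{f_N(y)}\Big),\qquad y=x+\xi .
\]

The map $u\mapsto\log f_N(y-u\one)$ is $CN$-Lipschitz. So the supremum is at most $CN\bar f(y)$, where $\bar f(y)=\int f_N(y-u\one)du$. Now $\phi(y_1)\bar f(y)$ is a probability density on $\mbbr^N$, and $y_1=\xi_1$. H\"older's inequality gives, for a small fixed $c>0$,
\[
Ee^{c\D_r}\le(CN)^c\Big(\int\phi^{1-c/(1-c)}\Big)^{1-c}\le Cn.
\]
The integral is bounded because $E|\xi_1|^p\le C$. The same estimate holds for the shorter block. Since $B\log n=o(n^\gam)$, the probability that $\sum_r\D_r>\eta n/(2w)$ is exponentially small in $n^\gam$.

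By Lemma \ref{lem:rate}(i) and $P[\iota_r<-t]\le e^{-t}$, a full block satisfies
\[
Ee^{-t\iota_r}\le\exp\big(-tI(w,N)+Ct^2\bl^6\big),\qquad 0<t\le1/2.
\]
For the shorter block this expectation is at most $1$. We have $I(w,N)\sim\kappa\bl^2$. Chernoff's bound with $t=\bl^{-5}$ shows that $\sum_r\iota_r<(\kappa-\eta/2)n/w$ has probability at most $\exp(-c_\eta n^\gam/\bl^5)$. This proves the tail bound.

The tail bound and $E\iota^-\le1$ give $E(\kappa-\iota w/n)^+\to0$. Since $E\iota\,w/n\to\kappa$, convergence in $L^1$ follows.
\end{proof}

For $U\subset S$, define
\[
X_j:=\frac h\vs\sum_{l\in U}a_l\sig_lJ^l_{t_{j-1}},\qquad f(y):=E\Phi(y-X),\qquad \iota_U(y):=\log\frac{\Phi(y-X)}{f(y)} .
\]
Let $U\ne\emptyset$. By (F1), $X$ is a non-random translate of the signal $x$ above, where $w$ solves $h\tau(hw)^{1/\al}/\vs=(\mci w)^{-1/2}$ and $\tau\to\tau_U$. Thus
\[
\frac nw\sim n^\gam\big(T^2\mci(\be_0)\tau_U^2/\sig_0^2\big)^{\al/(2+\al)} .
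\]
Translation does not affect the information density. So, for each $\eta>0$ and large $n$,
\begin{equation}\label{lln}
n^{-\gam}\iota_U(X+\xi)\xrightarrow{P}\mcc(U),\qquad P[\iota_U(X+\xi)<(\mcc(U)-\eta)n^\gam]\le e^{-n^{\gam/2}} .
\end{equation}
For $U=\emptyset$ this is trivial, because $\iota_\emptyset=0$.

\subsection{Predictable shifts and step approximations}

Let $\mcg_j$ be the completed $\sig$-field generated by $(J^i_t)_{t\le t_j}$ and by the whole paths $J^l$, $l\ne i$. Then $\xi_j$ is $\mcg_j$-measurable and independent of $\mcg_{j-1}$. A sequence $u$ is \emph{predictable} if each $u_j$ is $\mcg_{j-1}$-measurable. For such $u$ and any $\mcg_0$-measurable random function $\Psi\ge0$, integrating out $\xi_n,\dots,\xi_1$ in turn gives
\begin{equation}\label{identity}
E\Big[\frac{\Psi(\xi+u)}{\Phi(\xi)}\,\Big|\,\mcg_0\Big]=\int\Psi(y)dy .
\end{equation}
Call a predictable $r$ \emph{small} if $\max_j|r_j|\le Cn^{-1/2-\gam/4}$ surely.

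\begin{lem}\label{lem:shift}
If $r$ is small, then $\Phi(\xi+r)/\Phi(\xi)\to1$ in probability. Moreover, for large $n$ and every Borel set $B$,
\[
P[(X,\xi+r)\in B]\le2P[(X,\xi)\in B]^{1/2}.
\]
\end{lem}

\begin{proof}
Put $Q=\Phi(\xi+r)/\Phi(\xi)$, so that $EQ=1$. By (F3), for $|u|\le1$,
\[
\int\frac{\phi(x)^2}{\phi(x+u)}dx=1+\int\frac{(\phi(x)-\phi(x+u))^2}{\phi(x+u)}dx\le1+Cu^2 .
\]
Successive conditioning gives $EQ^{-1}\le\exp(Cn^{-\gam/2})$. Hence $E(Q^{1/2}-Q^{-1/2})^2\to0$, which proves the first claim. By \eqref{identity}, $E[Q;(X,\xi+r)\in B]=P[(X,\xi)\in B]$. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Define $\ve>0$ by $2\ve(1+1/\al)=\gam/4$, and put $\del:=n^{-\gam+2\ve}$.

\begin{lem}\label{lem:step}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $V=c\Sigma J$ with $|c|_p\le C$. There is an adapted process $\hat V$ with $\sup_{t\le T}|V_t-\hat V_t|\le2\del^{1/\al}$. It is the sum of a non-random linear function, whose slope is bounded by $n^C$, and a step function with values in $\del^{1/\al}\mbbz$. With probability $1-O(n^{-(\ve\wedge p)})$, there are at most $n^{\gam-\ve}$ steps and $\sup_{t\le T}|V_t|\le n$.
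\item Let $z$ be predictable, with $z_0=0$ and $|z_j-z_{j-1}|\le Ch^2\del^{1/\al}$ surely. Then $z=\hat z+\vs r$ with $r$ small. The sequence $\hat z$ is constant on each of $O(1/\del)$ intervals and lies in a non-random set with at most $e^{C/\del}$ elements.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By (F1), choose a slope $c'$ such that $\del^{-1/\al}(V_{\del t}-c'\del t)$ is a bounded multiple of a standard process. Start a new step whenever $V_t-c't$ has moved by more than $\del^{1/\al}$ since the previous one. On each step, use the initial value of $V_t-c't$ rounded down to $\del^{1/\al}\mbbz$. By (F2), the expected number of steps is $O(1/\del)$ and $E\sup|V|^p\le C$. Markov's inequality concludes.

(ii) Let $j'$ be the largest multiple of $\lceil\del/h\rceil$ not exceeding $j$. Let $\hat z_j$ be $z_{j'}$ rounded down to $h\del^{1+1/\al}\mbbz$. Consecutive values differ by a bounded number of grid points, which gives the count. Finally, $(1-\gam)/\al=(1+\gam)/2$ gives
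\[
|r_j|\le Ch^{1-1/\al}\del^{1+1/\al}\le Cn^{-1/2-\gam/2+2\ve(1+1/\al)}=Cn^{-1/2-\gam/4}.\qedhere
\]
\end{proof}

We call a quantity \emph{negligible} if it is $O(n^{-m})$ for every $m$. Examples are $n^{C-\bl}$ and $n^CC^{\bl}/\bl!$.

\subsection{Proof of Proposition \ref{prop:up}}

All constants in this proof are uniform in $b$.

\subsubsection{Decomposition of the residuals}
Put $G=U\cup\{i\}$, and let $J^G$ be $J$ with the coordinates outside $G$ set to zero. For a path $x$ with coordinates in $G$ and $x_0=0$, put
\[
\|x\|:=\max_{j\le n}\Big(|x_{t_j}|+\frac1h\int_{t_{j-1}}^{t_j}|x_u|du\Big).
\]
Call a non-random linear map $\mcl$ from such paths to $\mbbr^n$ \emph{slow} if $(\mcl x)_j$ depends only on $(x_t)_{t\le t_{j-1}}$ and
\[
|(\mcl x)_j-(\mcl x)_{j-1}|\le Ch^2\|x\|,\qquad(\mcl x)_0:=0 .
\]
Write $\equiv$ for equality up to a slow map of $J^G$ and an arbitrary function of $(J^l)_{l\notin G}$. No bound on the latter function will be needed.

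The part of $Y_t$ driven by $J^G$ is $\Sigma J^G_t+\int_0^tAe^{(t-u)A}\Sigma J^G_udu$. Put $v=\tilde a-b$. Since $v_l=a_l+O(h)$ for $l\in U$, \eqref{resid} gives
\[
D(b)\equiv\vs(\xi+e^U+X)+hv_i\sig_i(J^i_{t_{j-1}})_j .
\]
For $l\in G$, integration by parts shows that $\int_{t_{j-1}}^{t_j}(e^{(t_j-u)A}-I)_{il}\,dJ_u^l$ is a linear functional of $J^G$ bounded by $Ch\|J^G\|$. Define $(\mck z)_j:=h\sum_{m<j}z_m$. The case $l=i$ gives $h\sig_i(J^i_{t_{j-1}})_j\equiv\vs\mck\xi$. Hence
\[
D(b)\equiv\vs(M\xi+e^U+X),\qquad M:=I+v_i\mck .
\]
We have $\det M=1$ and $M^{-1}-I=-v_i\mck M^{-1}$, and $M^{-1}$ is bounded in the maximum norm. The sequences $\vs X$ and $\vs e^U$ (up to a constant), as well as slow maps of $J^G$, are bounded by $Ch\|J^G\|$. So $M^{-1}-I$ turns each of them into a slow map. Consequently
\begin{equation}\label{decomp}
M^{-1}D(b)=\vs(X+\xi+e^U)+\mcl_bJ^G+\omega_b,
\end{equation}
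where $\mcl_b$ is slow and $\omega_b$ is a function of $(J^l)_{l\notin G}$.

\subsubsection{Reduction to few shifts}
The map $\mcl_b$ depends on $b$ only through $b_i$ and the kernels $u\mapsto(bAe^{uA})_l$, $l\in G$. Group the vectors $b$ according to the roundings to $n^{-\bl}\mbbz$ of $b_i$ and of $(bA^m)_l$, for $l\in G$ and $1\le m\le\bl$. Since $|(bA^m)_l|\le C^m$, there are $\exp(O(\bl^3))$ groups. By Taylor expansion of the kernels, the maps within a group differ by a negligible amount in operator norm. Choose a representative $\mcl$ of each group.

Apply Lemma \ref{lem:step}(i) to the coordinates of $J^G$. This gives $\hat J$ and an event $\Omega_n$, which does not depend on $b$, with $P[\Omega_n]\to1$. Obtain the adapted process $\check J$ by rounding the jump times of $\hat J$ up to multiples of $hn^{-\bl}$. This does not change the values at the times $t_j$. On $\Omega_n$, the norm $\|\hat J-\check J\|$ is negligible, and $\check J$ has $e^{o(n^\gam)}$ possible values.

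Lemma \ref{lem:step}(ii) gives $\mcl(J^G-\hat J)=\hat z+\vs r$. The small sequence $r$ depends only on the group of $b$. Put
\[
y^b:=X+\xi+r+e^U+\vs^{-1}\big\{(\mcl_b-\mcl)J^G+\mcl(\hat J-\check J)\big\},\qquad g^b:=\mcl\check J+\hat z .
\]
Then $y^b-\xi$ is predictable, and \eqref{decomp} becomes
\begin{equation}\label{decomp2}
D(b)=M(\vs y^b+g^b+\omega_b).
\end{equation}
On $\Omega_n$, the term in braces is negligible, and $g^b$ lies in a non-random set $\Gamma_b$ with $\sup_b\log|\Gamma_b|=o(n^\gam)$.

By \eqref{lln} and Lemma \ref{lem:shift}, each group satisfies
\[
P[\iota_U(X+\xi+r)<(\mcc(U)-\eta)n^\gam]\le2\exp(-n^{\gam/2}/2).
\]
The sum of these bounds over the groups tends to zero. Moreover, $f$ is a mixture of translates of $\Phi$, so \eqref{loglip} gives $|\iota_U(y+u)-\iota_U(y)|\le C\sum_j\log(1+|u_j|)$. With \eqref{crude}, we obtain
\begin{equation}\label{unif}
\min_b\iota_U(y^b)\ge\mcc(U)n^\gam-o_P(n^\gam).
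\end{equation}

\subsubsection{Union bound}
For $(b,q)\in\mcq_n$ and $g\in\Gamma_b$, put
\[
Q_{b,q,g}:=\frac{\vs^n\,q\big(M(\vs y^b+g+\omega_b)\big)}{\Phi(\xi)}\,e^{\iota_U(y^b)} .
\]
The vectors $X$ and $\omega_b$ are $\mcg_0$-measurable and independent. So \eqref{identity} gives
\[
EQ_{b,q,g}=E\int\vs^nq\big(M(\vs y+g+\omega_b)\big)\frac{\Phi(y-X)}{f(y)}\,dy=1 .
\]
By Markov's inequality, $\max\log Q_{b,q,g}\le\log|\mcq_n|+o_P(n^\gam)$. On $\Omega_n$, \eqref{decomp2} shows that
\[
\log q(D(b))=\ell_n+\log Q_{b,q,g^b}-\iota_U(y^b).
\]
The claim follows from \eqref{unif}.\qed

\subsection{Proof of Proposition \ref{prop:low}}

Write $v=\tilde a-b^U=a_U+v'$, where $a_U$ is the restriction of $a$ to $U$. Then $|v'|_p\le Ch$, and
\[
vY_t=y_0(t)+a_U\Sigma J_t+v'\Sigma J_t+\sum_{m\ge1}\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,vA^m\Sigma J_u\,du .
\]
Here $y_0$ is a non-random power series whose $m$th coefficient is bounded by $C^{m+1}/m!$. We can write $v'\Sigma J=hV^0$ and $vA^m\Sigma J=C^mV^m$, with each $V^m$ as in Lemma \ref{lem:step}(i). Since $E\sup|V^m|^p\le C$, truncating both series at $m=\bl$ causes a negligible error with probability tending to $1$.

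Replace $V^m$ by $\hat V^m$ for $0\le m\le\bl$. The resulting change $z$ in the sequence $(hvY_{t_{j-1}})_j$ is predictable, and
\[
|z_j-z_{j-1}|\le Ch^2\del^{1/\al}\Big(1+\sum_{m\ge1}\frac{C^mT^{m-1}}{(m-1)!}\Big).
\]
By Lemma \ref{lem:step}(ii), $z=\hat z+\vs r$ with $r$ small. Collect the terms containing the $\hat V^m$, the truncated $y_0$, $\hat z$ and $c_0$. With probability tending to $1$, they form a piecewise polynomial of degree at most $\bl+1$, with coefficients bounded by $n^C$ and with
\[
O(\bl n^{\gam-\ve})=o(x_n/\bl^4)
\]
pieces.

By (F1), there is a non-random affine sequence $g^0$, with coefficients bounded by $n^C$, such that $\vs(X+\xi)+g^0$ has density $q_{\theta^*}$. Here $\theta^*=(\al,\be_i,\vs h^{-1/\al},\be'',\tau)$, where $\be''$ and $\tau$ are the skewness and scale of $a_U\Sigma J$; both are taken to be zero if $U=\emptyset$. Subtract $g^0$ from the piecewise polynomial and round the coefficients to $\mbbg_n$. By \eqref{resid}, with probability tending to $1$ we obtain $g\in\mbbt_n$ such that
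\[
D(b^U)-g=\vs(X+\xi+r+e')+g^0,
\]
where $\max_j|e'_j-e_j|$ is negligible.

Round $\theta^*$ to $\theta\in\Theta_n$, and put $f'(y)=\vs^nq_\theta(\vs y+g^0)$. Applying (F1) and (F4) to each of the at most $2n$ independent increments gives $\int|f'-f|\to0$. Hence
\[
P[f'(X+\xi)<f(X+\xi)/2]\le2\int|f'-f|\to0 .
\]
By \eqref{lln},
\[
\log f'(X+\xi)\ge\log\Phi(\xi)-\mcc(U)n^\gam-o_P(n^\gam).
\]
Lemma \ref{lem:shift} allows us to replace $\xi$ by $\xi+r$ on both sides, and then to replace $\log\Phi(\xi+r)$ by $\log\Phi(\xi)$. Finally, $f'$ is a mixture of translates of a product of stable densities whose parameters are close to those of $\phi$. By \eqref{loglip} and \eqref{crude}, adding $e'$ to the argument changes $\log f'$ by $o_P(n^\gam)$.\qed

\subsection{Completion of the proofs}\label{sec:end}

For $R>0$, put $F(U):=R|U|-\mcc(U)$.

\begin{lem}\label{lem:sub}
The function $\mcc$ is non-decreasing and submodular. Every maximizer of $F$ contains $\{l:R_l<R\}$ and is disjoint from $\{l:R_l>R\}$. If $S\neq\emptyset$, then
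\begin{equation}\label{minR}
\min_{l\in S}R_l=\min_{U\ne\emptyset}\mcc(U)/|U| .
\end{equation}
\end{lem}

\begin{proof}
Write $X^U$ for the signal $X$ attached to $U$. By Lemma \ref{lem:rate}(iii), $\mcc(U)=\lim n^{-\gam}I(X^U;X^U+\xi)$. For $l\notin U$, the chain rule gives
\[
\mcc(U\cup\{l\})-\mcc(U)=\lim n^{-\gam}I\big(X^{\{l\}};X^{\{l\}}+X^U+\xi\big).
\]
This is non-negative. It is non-increasing in $U$, because enlarging $U$ adds independent noise. This proves the first assertion.

Let $U^*$ maximize $F$. If $l\notin U^*$, then the choice $V=U^*$ in \eqref{Rl} gives $R_l\ge R$. If $l\in U^*$ and $l\notin V$, then submodularity gives
\[
F(V\cup U^*)\ge F(V)+F(U^*)-F(V\cap U^*)\ge F(V).
\]
So the choice $U=V\cup U^*$ in \eqref{Rl} gives $R_l\le R$.

In \eqref{minR}, the inequality $\ge$ follows from $V=\emptyset$. If $R$ exceeds the right side, then $U^*\ne\emptyset$, so some $R_l\le R$.
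\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Put $R_0=\limsup n^{-\gam}\log d<R$. Consider the sets $S'$ with $S\setminus S'=U$ and $|S'\setminus S|=m$. By \eqref{count}, they give at most $d^me^{o(n^\gam)}$ pairs $(b,q_\theta(\cdot-g))$. By Proposition \ref{prop:up}, uniformly over these $S'$,
\[
n^{-\gam}\big(\mbbh_n(S')-x_n|S'|-\ell_n\big)\le F(U)-R|S|-m(R-R_0)+o_P(1).
\]
For $m=0$, Proposition \ref{prop:low} gives the reverse inequality. There are boundedly many pairs $(U,m)$. Hence, with probability tending to $1$, we have $\hat S_i\subset S$, and $S\setminus\hat S_i$ maximizes $F$. Now apply Lemma \ref{lem:sub}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
We draw the network at random. Take $\mu=Y_0=0$ and a zero diagonal. For each $u\in S$, form a pool of $N=\lfloor d/\log d\rfloor$ parentless nodes with noise parameters $(\be_u,\sig_u)$. Every other node, including $i$, has the given profile and chooses its parent $u$ uniformly from pool $u$. All choices are independent. Let $m^*_u$ be the choices of node $i$. It suffices to bound the probability averaged over this prior.

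Choose $R$ with $R_l<R<\liminf n^{-\gam}\log d$. Then $N\ge e^{Rn^\gam}$ for large $n$. Let $U$ be a maximizer of $F$ that is minimal under inclusion. By Lemma \ref{lem:sub}, $l\in U$. By minimality, there is $\eta>0$ such that
\begin{equation}\label{gap}
F(U)-F(U\setminus V)\ge3\eta\qquad(\emptyset\ne V\subset U).
\end{equation}

Reveal to the statistician the continuous paths of all pool nodes, and the labels $m_u^*$ for $u\notin U$. The other nodes outside the pools then provide only independent randomization. After subtracting known terms and dividing by $\vs=\sig_0h^{1/\al}$, the increments of node $i$ are
\[
y=\xi+\sum_{u\in U}\bar X^{u,m^*_u}.
\]
Here $\bar X^{u,m}_j$ is $-\lam_u/\vs$ times the integral over $[t_{j-1},t_j]$ of the $m$th path in pool $u$. For $V\subset U$, let $\bar f_V$ be the density of $y_V:=\xi+\sum_{u\in V}\bar X^{u,m_u^*}$, and put $\bar\iota_V:=\log\{\Phi(\xi)/\bar f_V(y_V)\}$. We claim that
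\begin{equation}\label{exact}
n^{-\gam}\bar\iota_V\xrightarrow{P}\mcc(V).
\end{equation}
To see this, consider the network formed by node $i$ and its parents in $V$ alone, with all of these parents omitted. There $b^V=0$, and $D(0)$ is a non-random translate of $\vs y_V$. Its true density $q^*$ satisfies $\log q^*(D(0))=\ell_n-\bar\iota_V$. Proposition \ref{prop:up} for the single pair $(0,q^*)$ gives the lower bound in \eqref{exact}. Each ratio $q_\theta(D(0)-g)/q^*(D(0))$ has mean one. So \eqref{count}, Markov's inequality and Proposition \ref{prop:low}, with $x_n=n^\gam$, give the upper bound.

Let $P_0$ be the law under which $y$ has density $\bar f_U$ and is independent of the pools. For $m\in\{1,\dots,N\}^U$ and $k\le N$, put
\[
L(m):=\frac{\Phi\big(y-\sum_{u\in U}\bar X^{u,m_u}\big)}{\bar f_U(y)},\qquad Q(k):=N^{-|U|}\sum_{m:\,m_l=k}L(m).
\]
Then $Q$ is the joint density of $m_l^*$ and the observations, with respect to the product of counting measure and $P_0$. Hence, for every $\tilde S$,
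\begin{equation}\label{list}
P[m^*_l\in\tilde S]\le P\big[Q(m_l^*)>e^{-\eta n^\gam}\big]+N_ne^{-\eta n^\gam}.
\end{equation}

Condition on $m^*$, on $\xi$ and on the paths of the true parents. If $m$ agrees with $m^*$ exactly on $V$, then the conditional mean of $L(m)$ is
\[
\bar f_{U\setminus V}(y_{U\setminus V})/\bar f_U(y)=\exp(\bar\iota_U-\bar\iota_{U\setminus V}).
\]
There are at most $N^{|U|-|V|}$ such $m$. By \eqref{gap} and \eqref{exact}, the conditional mean of $Q(m_l^*)$ is therefore at most
\[
\sum_{l\in V\subset U}N^{-|V|}\exp(\bar\iota_U-\bar\iota_{U\setminus V})\le e^{-2\eta n^\gam}
\]
with probability tending to $1$. By the conditional Markov inequality, the right side of \eqref{list} tends to zero. It does not depend on $\tilde S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $U$ consists of $j$ parents of weight $\lam_*$ and $k-j$ parents of weight $-\lam_*$, then $\mcc(U)/k$ is the term indexed by $(k,j)$ in $R^*$. A weight $\lam$ with $|\lam|>\lam_*$ can be split into two weights of the same sign, of sizes $\lam_*$ and $(|\lam|^\al-\lam_*^\al)^{1/\al}$, without changing \eqref{CU}. By the monotonicity of $\mcc$ and by \eqref{minR}, all thresholds of all profiles occurring in $\mcn_d^*$ are at least $R^*$. Also by \eqref{minR}, a minimizing pair $(k,j)$ gives a profile with a threshold equal to $R^*$.

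Suppose that $\limsup n^{-\gam}\log d<R<R^*$, and take $x_n=Rn^\gam$. Every sequence of nodes in networks of $\mcn_d^*$ has a subsequence with a fixed number of parents and a convergent profile. Theorem \ref{thm:main}(1), applied along such subsequences, gives $\sup_{\mcn_d^*}\max_iP[\hat S_i\ne S_i]\to0$.

Suppose instead that $\liminf n^{-\gam}\log d>R^*$. Use the prior of the preceding proof with the minimizing profile. All but $O(d/\log d)$ nodes lie outside the pools. For each of them, \eqref{list} with $N_n=s$ bounds the probability of $\tilde S_i=S_i$ by the same null sequence.
\end{proof}

\end{document}
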